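# Experience Replay Does Not Average Out: Cauchy Limits for Resampled LSTD

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Dai, and Zhu (2025) model experience replay as an average of Least-Squares Temporal Difference (LSTD) solutions over resampled batches, and give conditions under which it does not increase variance. We show how far such a guarantee can be extended. On a single trajectory, replay can destroy consistency. For every batch size at least polylogarithmically far from $0$ and from the buffer size, we construct problems on which LSTD converges to the true value in mean square, while its replay average converges in law to a nondegenerate Cauchy variable. This persists even when all possible batches are averaged. We also find the exact boundary of consistency in this family, where replay can nearly square the required sample size. For independent data, in any dimension and for general sampling designs, we show that the replay estimator is asymptotically the sum of two independent terms: a Gaussian at least as wide as that of LSTD, and a Cauchy variable whose scale no amount of replay reduces.

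## 1 Introduction

Experience replay keeps past transitions in a buffer and learns from random batches of them (Lin 1992). Han, Dai, and Zhu (2025) explain its stabilizing effect by viewing the average of batch solutions as a resampled $U$- or $V$-statistic. Under moment and growth conditions, they prove that its variance is asymptotically no larger than that of the full-buffer solution. Their main application is LSTD, and they state that the guarantee extends to Markov and $m$-dependent data. It is natural to ask whether the moment conditions can be removed, and whether the inequality can be made strict.

For smooth estimators with well-behaved moments, bagging has no first-order effect on variance (Chen and Hall 2003; Friedman and Hall 2007; Zou et al. 2021). LSTD, however, is a just-identified instrumental variable estimator (Bradtke and Barto 1996), and such estimators typically have no mean (Kinal 1980; Davidson and MacKinnon 2007). Averaging might be expected to help most in this case. Indeed, bagging can regularize weakly identified estimators of bounded targets (Andrews and Mikusheva 2022).

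We prove three negative results for LSTD.

1. **Variance.** On a fixed chain where LSTD has mean squared error $O(1/n)$, replay has no finite mean once a fraction of order $1-\gamma$ of the buffer is left out of each batch. This order is sharp.
2. **Consistency.** At long horizons, LSTD can be consistent while replay has a Cauchy limit, however fast the number of batches grows.
3. **Independent data.** We determine the limit law for general sampling designs. Its spread is never asymptotically smaller than that of LSTD.

The first two results do not rely on slow mixing, which drives the replay penalty of Shihab, Akter, and Sharma (2026). The states in our examples are independent. What resampling breaks is a cancellation between consecutive transitions.

The closest limit theorems we know give stable laws for $U$-statistics with a fixed kernel and independent data (Dabrowski et al. 2002). Here the order grows, and two batches may share almost all their data. For trajectories we borrow the principle that maps preserving a half-plane produce Cauchy laws (Aizenman and Warzel 2015), and apply it through two contour shifts. For independent data we combine local Poisson approximation (Arratia, Goldstein, and Gordon 1989) with a characteristic function argument in the style of Tikhomirov (1980).

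Section 2 fixes the setting. Section 3 states the results and their applications, Section 4 evaluates the limit numerically, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

**Learning Target.** The buffer contains $Z_1,\dots,Z_n$, and the target is $\theta=[\mathbb E g(Z)]^{-1}\mathbb E f(Z)\in\mathbb R^q$. A batch $S$ of $k\le n$ indices, counted with multiplicity, has solution
$$h_S=\Big[\sum_{j\in S}g(Z_j)\Big]^{-1}\sum_{j\in S}f(Z_j).$$
The estimator without replay is $\tilde\theta_n=h_{\{1,\dots,n\}}$.

**Experience Replay.** The estimators $\hat\theta_U$ and $\hat\theta_V$ average $h_S$ over $B$ independent uniform batches. Indices within a batch are drawn without replacement for $\hat\theta_U$ and with replacement for $\hat\theta_V$. We write $B=\infty$ for the exact average over all batches, which is a deterministic function of the buffer.

**LSTD on a Trajectory.** Take a scalar feature $\phi$, a reward $r$, and a discount factor $\gamma=1-1/H$. Put $Z_j=(s_j,s_{j+1})$ and $x_j=\phi(s_j)$. Then $f(Z_j)=r(s_j)x_j$ and
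$$g(Z_j)=x_j(x_j-\gamma x_{j+1})=\frac{x_jx_{j+1}}H+\frac{(x_j-x_{j+1})^2}2+\frac{x_j^2-x_{j+1}^2}2.\tag{1}$$
The last term telescopes over the buffer, but not over a random batch. This is a pathwise form of the on-policy positivity used by Tsitsiklis and Van Roy (1997).

Throughout, $\mathsf N$ and $\mathsf C$ are independent standard normal and standard Cauchy variables, and $p$ is the density of $\mathsf N$.

## 3 Main Results

### 3.1 Theoretical Limits

We use two examples with i.i.d. states. In both, the transitions are stationary, Markov, and $1$-dependent, and the features and rewards are bounded.

*Example 1.* The states are uniform on $[1/2,1]$, with $\phi(s)=s$, $r=1$, and $H>4$ fixed.

*Example 2.* The states are standard normal conditioned on $|s|\le\log n$, with
$$\phi(s)=1+\varepsilon s,\qquad r(s)=\frac1{H\phi(s)}.$$
The parameters depend on $n$ and satisfy
$$a:=H\varepsilon\ge1,\qquad H\varepsilon^2\to\nu\in[0,\infty),\qquad \varepsilon\log^2n=o(k/n).\tag{2}$$
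Set $\mu=1+\nu$. Then $\theta\to1/\mu$. The value function $r(s)+\gamma\,\mathbb E[1/\phi]$ tends uniformly to $1$, so when $\nu=0$ the approximation $\theta\phi$ is asymptotically exact.

**Estimators without Experience Replay.** LSTD is accurate in both examples.

**Lemma 1.** *In Example 1, $\mathbb E(\tilde\theta_n-\theta)^2=O(1/n)$. In Example 2, if $a\log n=o(n)$, then $\mathbb E(\tilde\theta_n-\theta)^2=O(1/n+a^2/n^2)$.*

**Estimators with Experience Replay.** We first ask how much of the buffer a batch may omit.

**Theorem 1 (Loss of Moments).** *Consider Example 1 with any finite $B$.*

1. *If $n-k\le k/(2H)$, then $\mathbb E(\hat\theta_U-\theta)^2=O(1/n)$.*
2. *If $n-k\ge4k/H$, then $\mathbb E|\hat\theta_U|=\infty$.*
3. *For every $k$, $\mathbb E|\hat\theta_V|=\infty$.*

The theorems of Han, Dai, and Zhu presuppose finite second moments of $h_S$, so they are not contradicted. Theorem 1 shows that this hypothesis can fail for LSTD, and that on trajectories the conclusion can fail with it.

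Infinite moments can come from very rare events. Our main theorem shows that replay also fails on typical data. Define
$$k_*=\begin{cases}k(1-k/n)&\text{for }\hat\theta_U,\\ k&\text{for }\hat\theta_V,\end{cases}\qquad\qquad \tau_n=\frac{a\sqrt{2k_*}}k.$$

**Theorem 2 (Cauchy Limit for $U$- and $V$-Statistics).** *In Example 2, let $\hat\theta$ be $\hat\theta_U$ or $\hat\theta_V$. Suppose that $k_*\ge\log^4n$, that $\tau_n\to\tau\in[0,\infty]$, and that $B\to\infty$ at any rate, with $B=\infty$ allowed.*

1. *If $\tau=0$, then $\hat\theta\to1/\mu$ in probability.*
2. *If $0<\tau<\infty$, then*
$$\hat\theta\ \xrightarrow{d}\ \mathrm{p.v.}\!\int\frac{p(x)\,dx}{\mu+\tau x}+\frac\pi\tau\,p\Big(\frac\mu\tau\Big)\,\mathsf C.\tag{3}$$
3. *If $\tau=\infty$, then $\hat\theta\to0$ in probability.*

Since $B=\infty$ is allowed, the Cauchy term is not Monte Carlo error. Additional batches bring additional nearly singular systems, and these exactly offset the averaging.

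**Independent Data.** Now let the $Z_j$ be i.i.d. from a fixed law, with general $g$, $f$, and $q$. Put $X=(g(Z),f(Z))$ and
$$\Lambda^*(x)=\sup_\xi\big\{\langle\xi,x\rangle-\log\mathbb Ee^{\langle\xi,X\rangle}\big\},\qquad I=\inf\{\Lambda^*(A,b):\det A=0\}.$$

**Assumption 1.** *$X$ is bounded, $\mathbb Eg(Z)$ is invertible, $I<\infty$, and $|\mathbb Ee^{i\langle\xi,X\rangle}|=O(|\xi|^{-\beta})$ for some $\beta>0$.*

Appendix A discusses this assumption for LSTD. It implies that $I>0$, and that the sum of some number $m$ of independent copies of $g(Z)$ has a bounded density. Fix a unit vector $u$, and let
$$\psi=u^\top[\mathbb Eg]^{-1}(f-g\theta),\qquad\sigma^2=\mathbb E\psi(Z)^2>0.$$
The delta method gives $\sqrt n\,u^\top(\tilde\theta_n-\theta)\xrightarrow{d}\sigma\mathsf N$.

A *design* assigns nonrandom weights $w_S\ge0$, summing to one, to the $k$-subsets of the buffer. Define
$$\hat\theta_w=\sum_Sw_Sh_S,\qquad\alpha_j=\frac1k\sum_{S\ni j}w_S,\qquad\omega^2=\sum_j\alpha_j^2\ge\frac1n.$$
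A sequence of designs is *regular* if $\omega\le n^{-\kappa}$ for some $\kappa>0$, $\max_j\alpha_j=o(\omega)$, and distinct batches of positive weight satisfy $|S\setminus T|\ge m$. The last condition is automatic when $m=1$.

**Theorem 3 (Limit Law for General Designs).** *Under Assumption 1, there are numbers $c_k=e^{-kI+o(k)}$ and $\theta_k=u^\top\theta+O(1/k)$, not depending on $n$ or the design, such that for regular designs with $k\to\infty$,*
$$\sup_x\Big|\mathbb P(u^\top\hat\theta_w\le x)-\mathbb P(\theta_k+\sigma\omega\,\mathsf N+c_k\,\mathsf C\le x)\Big|\to0.\tag{4}$$
*The scale is that of a single batch: $c_k=\lim_{t\to\infty}\frac\pi2\,t\,\mathbb P(|u^\top h_S|>t)$.*

The design enters (4) only through $\omega\ge n^{-1/2}$. Adding an independent variable to a centered normal or Cauchy variable cannot increase the mass of a centered interval. The interquartile range of replay is therefore asymptotically at least that of $u^\top\tilde\theta_n$, and at least $2c_k$.

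### 3.2 Applications to Policy Evaluation

**Choice of Batch Size.** Take $H=n^3$ and $a=k/\sqrt{k_*}$ in Example 2. Then (2) holds with $\nu=0$, we have $a\log n=o(n)$, and $\tau=\sqrt2$. Lemma 1 and Theorem 2 give the following.

**Corollary 1.** *Fix either sampling scheme and any batch sizes with $2\log^4n\le k\le n-2\log^4n$. There are problems on which LSTD converges in mean square to the limiting true value $1$, while for every $B\to\infty$ replay has a Cauchy limit of scale $\frac{\sqrt\pi}2e^{-1/4}$.*

Thus omitting polylogarithmically many transitions from each batch can already destroy consistency.

**Dependence on the Horizon.** Taking $\varepsilon=H^{-1/2}$ instead gives a separation in sample size.

**Corollary 2.** *Let $\varepsilon=H^{-1/2}$, $H/\log^4n\to\infty$, and $B\to\infty$, and let $k/n$ converge in $(0,1)$. LSTD is consistent for $\theta$ whenever $n/(\sqrt H\log n)\to\infty$. Each replay estimator is consistent if and only if $n/H\to\infty$.*

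This follows by applying Theorem 2 along subsequences, since $\tau_n^2\asymp H/n$.

**Uniform Replay of Independent Data.** Theorem 3 also covers the sampling regime of Han, Dai, and Zhu, without their restriction $k=o(n^{1/4})$ for $V$-statistics.

**Corollary 3.** *Under Assumption 1, let $k\to\infty$, $Bk/n\to\infty$, and $B\le n^{O(1)}$. Then (4) holds for $\hat\theta_U$ and $\hat\theta_V$, with $\omega=n^{-1/2}$ and some nonrandom centering in place of $\theta_k$. If $m=1$, then $\hat\theta_U$ needs no upper bound on $B$.*

The ratio of the interquartile ranges with and without replay is therefore at least $1-o(1)$, and has order $1+\sqrt n\,c_k$.

## 4 Numerical Examples

The table evaluates the Cauchy scale in (3) for $H=n$ and $\varepsilon=n^{-1/2}$, at the batch fractions used in the policy evaluation experiments of Han, Dai, and Zhu. The entries come from the formula and are not simulations. The limiting target is $1/2$, and LSTD has error $O_P(n^{-1/2})$.

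| $k/n$ | 0.3 | 0.5 | 0.7 |
|---|---|---|---|
| $\hat\theta_U$ | 0.378 | 0.326 | 0.131 |
| $\hat\theta_V$ | 0.360 | 0.380 | 0.368 |

The limiting interquartile range is twice the scale. In five of the six cases it exceeds the target itself.

## 5 Conclusion

Averaging batch solutions does not in general stabilize LSTD. Under Assumption 1 it cannot reduce the first-order spread, and on a trajectory it can lose both moments and consistency. The inconsistency examples have horizons that grow with $n$, so they rule out uniform guarantees rather than consistency on each fixed chain. Our results do not cover ridge regression, whose batch matrices are positive definite, or incremental updates such as Q-learning. Identity (1) suggests that long contiguous segments are the right unit to replay, and their limit theory is a natural next question.

## References

Aizenman, M.; and Warzel, S. 2015. On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields*, 163.

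Andrews, I.; and Mikusheva, A. 2022. GMM is inadmissible under weak identification. Working paper.

Arratia, R.; Goldstein, L.; and Gordon, L. 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17.

Bradtke, S. J.; and Barto, A. G. 1996. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22.

Chen, S. X.; and Hall, P. 2003. Effects of bagging and bias correction on estimators defined by estimating equations. *Statist. Sinica*, 13.

Dabrowski, A. R.; Dehling, H. G.; Mikosch, T.; and Sharipov, O. 2002. Poisson limits for U-statistics. *Stochastic Process. Appl.*, 99.

Davidson, R.; and MacKinnon, J. G. 2007. Moments of IV and JIVE estimators. *Econom. J.*, 10.

Friedman, J. H.; and Hall, P. 2007. On bagging and nonlinear estimation. *J. Statist. Plann. Inference*, 137.

Han, J.; Dai, X.; and Zhu, Y. 2025. Variance reduction via resampling and experience replay. arXiv:2502.00520.

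Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19.

Kinal, T. W. 1980. The existence of moments of k-class estimators. *Econometrica*, 48.

Lin, L.-J. 1992. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8.

Shihab, I. F.; Akter, S.; and Sharma, A. 2026. Minimax optimality and spectral routing for majority-vote ensembles under Markov dependence. arXiv:2604.13414.

Stein, E. M. 1993. *Harmonic Analysis*. Princeton University Press.

Tikhomirov, A. N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.*, 25.

Tsitsiklis, J. N.; and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42.

Zou, T.; Li, X.; Liang, X.; and Wang, H. 2021. On the subbagging estimation for massive data. arXiv:2103.00631.

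# Appendix

Appendix A discusses Assumption 1, and Appendix B contains the proofs. Constants $c,C$ may change from line to line.

## A Further Discussion of Assumption 1

Independent transitions from Example 1 satisfy the assumption with $m=1$. The pair $(g,f)=(s^2-\gamma ss',s)$ has a bounded density of bounded variation, which gives $\beta=1$. Since $g$ takes both signs, $I<\infty$.

In higher dimensions, let $(s,s')$ have a smooth density on a torus, and let $\Phi=(\phi_1,\dots,\phi_q)^\top$ and $r$ be real analytic. Suppose that each of the families $\{1,\phi_1,\dots,\phi_q\}$ and $\{1,r\phi_1,\dots,r\phi_q\}$ is linearly independent. A linear functional of $X$ has the form
$$\Phi(s)^\top\Xi\,(\Phi(s)-\gamma\Phi(s'))+r(s)\,\eta^\top\Phi(s).$$
If it is constant, varying $s'$ gives $\Xi=0$, and then $\eta=0$. So every nonzero functional has, at every point, a nonzero derivative of some positive order.

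We now use van der Corput's estimate (Stein 1993, Chapter VIII, Proposition 5). If a derivative of order $l\ge1$ of a phase $\Theta$ is bounded away from zero on the support of a smooth cutoff $\chi$, then $\int e^{i\lambda\Theta}\chi=O(\lambda^{-1/l})$, uniformly over phases bounded in $C^{l+1}$. Compactness and a partition of unity give the required Fourier decay.

Given this decay, $I<\infty$ exactly when a singular matrix lies in the interior of the convex hull of the support of $g$. The decay condition excludes finite state spaces and constant features.

## B Proofs of Main Results

### B.1 Proofs of Lemma 1 and Theorem 1

*Upper bounds in Example 1.* Suppose a subset $S$ consists of $l$ maximal runs of consecutive indices. Then $l\le n-k+1$, and (1) gives
$$\sum_{j\in S}g(Z_j)\ge\frac k{4H}-\frac{3l}8.$$
If $n-k\le k/(2H)$, this is at least $k/(32H)$ for large $n$. Hence
$$|h_S-\theta|\le\frac{32H}k\Big|\sum_{j\in S}(f-\theta g)(Z_j)\Big|.$$
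The summands are bounded, centered, and $1$-dependent, so $\mathbb E(h_S-\theta)^2=O(1/n)$. Jensen's inequality gives part 1 of Theorem 1. The case $k=n$ gives the first claim of Lemma 1.

*Lower bounds in Example 1.* Different runs involve disjoint states. Let the states increase from $1/2$ to $1$ along every run. Then
$$\sum_{j\in S}g(Z_j)=\frac1H\sum_{j\in S}x_jx_{j+1}-\sum_{j\in S}x_j(x_{j+1}-x_j)\le\frac kH-\frac l4.$$
If $n-k\ge4k/H$, some $S$ has $l=\min(k,n-k+1)>4k/H$, so this sum can be negative. It is positive on constant paths.

The sum is a polynomial in the states, so it has a zero on each segment of an open family of parallel segments in the cube. Its reciprocal is not integrable on any of them. As $f\ge1/2$, Fubini's theorem gives $\mathbb E|h_S|=\infty$. With positive probability all $B$ batches equal $S$, which proves part 2. For part 3, use a batch that repeats one index, and apply the same bound with $k=l=1$.

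*Example 2.* By (1),
$$\frac1{\tilde\theta_n}=\frac1n\sum_jx_jx_{j+1}+\frac{H\varepsilon^2}{2n}\sum_j(s_j-s_{j+1})^2+\frac H{2n}(x_1^2-x_{n+1}^2).$$
This is at least $(1-\varepsilon\log n)^2-2a\log n/n\ge1/2$ for large $n$. Its mean is $1/\theta\ge1$ and its variance is $O(1/n+a^2/n^2)$. The second claim of Lemma 1 follows. ∎

### B.2 Proof of Theorem 2

Put $R=\log n$ and $\mathcal Q=[-2R,2R]^{n+1}$. If $N_j$ is the multiplicity of $j$ in $S$, then $h_S=1/D_S(s)$, where
$$D_S(s)=1+\langle\ell_S,s\rangle+Q_S(s),\qquad\ell_S=\frac ak\sum_jN_j(\mathbf e_j-\mathbf e_{j+1}),$$
$$Q_S(s)=\frac1k\sum_jN_j\big[\varepsilon(s_j+s_{j+1})+\varepsilon^2s_js_{j+1}+a\varepsilon s_j(s_j-s_{j+1})\big].$$
We may take $s$ to be standard normal in $\mathbb R^{n+1}$, since this changes its law by $o(1)$ in total variation. On $\mathcal Q$, the partial derivatives of each bracket are $O(a\varepsilon R)$. Because $D_S$ is a real quadratic polynomial,
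$$\operatorname{Im}D_S(x+iy)=\partial_yD_S(x)\qquad(x,y\in\mathbb R^{n+1}),\tag{5}$$
where $\partial_y$ is the directional derivative.

We apply the following lemma twice. The first use moves all denominators off the real axis at once. The second decorrelates a pair of batches.

**Lemma 2.** *Let $v$ be a unit vector. Suppose that $F$ is holomorphic near, and bounded by $M$ at, every point $x+iyv$ with $x\in\mathcal Q$ and $0<y\le1$. Suppose also that $F(x+iyv)\to F(x)$ as $y\downarrow0$ for almost every $x\in\mathcal Q$. Then*
$$\mathbb E[F(s);\mathcal Q]=\mathbb E\big[F(s+iv)e^{1/2-i\langle s,v\rangle};\mathcal Q\big]+O(Mne^{-R^2/2}).$$

*Proof.* Write $s=s^\perp+zv$ with $s^\perp\perp v$. The event $\{\|s^\perp\|_\infty\le R,\ |z|\le R\}$ lies in $\mathcal Q$ and has probability $1-O(ne^{-R^2/2})$. For fixed $s^\perp$, apply Cauchy's theorem to $F(s^\perp+zv)p(z)$ on the rectangle $[-R,R]+i[y,1]$, and let $y\downarrow0$. The vertical sides contribute $O(Me^{-R^2/2})$, and $p(z+i)=p(z)e^{1/2-iz}$. ∎

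**Step 1: a direction that increases every denominator.** Let $\rho=e^{-k/(4n)}$, and let $v$ be the positive unit vector with $v_j=v_1\rho^{j-1}$. Then $v_1\ge(n+1)^{-1/2}$ and $1-\rho\ge k/(8n)$. By (2), $\varepsilon R=o(1-\rho)$. So, uniformly on $\mathcal Q$ and in $S$, for large $n$,
$$\partial_vD_S=(1+o(1))\frac ak\sum_jN_j(v_j-v_{j+1})\ \ge\ \eta_S:=n^{-2}\rho^{\min S-1}.\tag{6}$$
Under both schemes $\mathbb P(\min S>j)\le e^{-jk/n}$. Hence $k(\min S-1)/n$ is dominated by a standard exponential variable, and
$$\mathbb E_S\,\eta_S^{-2}\le2n^4,\tag{7}$$
where $\mathbb E_S$ averages over a uniform batch.

**Step 2: the first shift.** Fix $t>0$ and define
$$\chi_B(z)=B(e^{-it/(Bz)}-1),\qquad\chi_\infty(z)=-it/z,\qquad\Psi(s)=\mathbb E_S\,\chi_B(D_S(s)).$$
For $\operatorname{Im}z>0$ we have $\operatorname{Re}(-it/z)<0$, so $|\chi_B(z)|\le t/|z|$. Also $\chi_B\to\chi_\infty$ locally uniformly away from zero.

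The conditional expectation of $e^{-it\hat\theta}$ given $s$ is $F(s)=(1+\Psi(s)/B)^B$, read as $e^{\Psi(s)}$ if $B=\infty$. By (5) and (6), Lemma 2 applies with $M=1$, and gives
$$\mathbb Ee^{-it\hat\theta}=\mathbb E\big[F(s+iv)e^{1/2-i\langle s,v\rangle};\mathcal Q\big]+o(1).\tag{8}$$

Set $\zeta=1/\mu$ if $\tau=0$ and $\zeta=0$ if $\tau=\infty$. Otherwise set, for any $y>0$,
$$\zeta=\int_{\mathbb R+iy}\frac{p(z)\,dz}{\mu+\tau z}=\mathrm{p.v.}\!\int\frac{p(x)\,dx}{\mu+\tau x}-\frac{i\pi}\tau\,p\Big(\frac\mu\tau\Big).\tag{9}$$
We will show that
$$\mathbb E\big[|\Psi(s+iv)+it\zeta|^2;\mathcal Q\big]\to0.\tag{10}$$
Since $\mathbb Ee^{1/2-i\mathsf N}=1$, bounded convergence in (8) then gives $\mathbb Ee^{-it\hat\theta}\to e^{-it\zeta}$ for every $t>0$. This is the assertion of the theorem in all three cases.

Let $\chi=\chi_B+it\zeta$ and $\chi^*(z)=\overline{\chi(\bar z)}$. For independent batches $S,T$, the left side of (10) equals $\mathbb E_{S,T}\mathbb E[F_{ST}(s);\mathcal Q]$, where
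$$F_{ST}(s)=\chi(D_S(s+iv))\,\chi^*(D_T(s-iv)).$$
On $\mathcal Q$ we have $|F_{ST}|\le C/(\eta_S\eta_T)$.

**Step 3: typical pairs of batches.** Call $(S,T)$ *good* if all multiplicities are at most $R$, and the Gram matrix of $\ell_S/\tau_n$ and $\ell_T/\tau_n$ is entrywise within $R^{-1/4}$ of the identity. We claim that the probability of a bad pair is smaller than every power of $1/n$.

The vector $(k/a)\ell_S$ has coordinates $N_j-N_{j-1}$. Its squared norm is $2\sum N_j^2-2\sum N_jN_{j+1}$, which has mean $2k_*+O(1)$ under both schemes. Its inner product with $(k/a)\ell_T$ has mean $2(k/n)^2$.

Each of these quantities is determined by $O(k_*)$ draws. Without replacement, we draw the batch or its complement, whichever is smaller, and a swap changes each quantity by $O(1)$. With replacement, a multiplicity exceeds $R$ with probability at most $n/\lfloor R\rfloor!$. After capping multiplicities at $R$, which changes the means by $o(1)$, one draw changes each quantity by $O(R)$. Azuma's inequality bounds the probability of a deviation of order $k_*R^{-1/4}$ by
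$$C\exp(-ck_*R^{-5/2})\le C\exp(-cR^{3/2}).$$
This proves the claim. By (7) and Cauchy–Schwarz, bad pairs contribute $o(1)$ to (10).

**Step 4: the second shift.** For a good pair, put $v'=(\ell_S-\ell_T)/|\ell_S-\ell_T|$. This vector has $O(k_*)$ nonzero coordinates, and each partial derivative of $Q_S$ or $Q_T$ is $O(a\varepsilon R^2/k)$ on $\mathcal Q$. Their derivatives along $v'$ are therefore $O(\varepsilon R^2\tau_n)=o(\tau_n)$. It follows that on $\mathcal Q$,
$$\partial_{v'}D_S=(1+o(1))\frac{\tau_n}{\sqrt2},\qquad\partial_{v'}D_T=-(1+o(1))\frac{\tau_n}{\sqrt2}.$$

By (5), a shift by $iyv'$ with $y>0$ moves both arguments in $F_{ST}$ further from the real axis. So Lemma 2 applies with $M=C/(\eta_S\eta_T)$, and its error averages to $o(1)$ by (7). It remains to show that, along every sequence of good pairs,
$$\mathbb E\big[F_{ST}(s+iv')e^{1/2-i\langle s,v'\rangle};\mathcal Q\big]\to0.\tag{11}$$

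By (6), $\partial_vD_S\le2aR/k=o(\tau_n)$. The homogeneous quadratic part of $D_S$ is $O(R/k)$ on vectors of norm at most $2$. The same bounds hold for $T$. Hence, uniformly on $\mathcal Q$, the two arguments in (11) are
$$D_S(s)+o(1)+i(1+o(1))\frac{\tau_n}{\sqrt2},\qquad D_T(s)+o(1)-i(1+o(1))\frac{\tau_n}{\sqrt2}.$$
Moreover $\mathbb EQ_S=a\varepsilon\to\nu$. Splitting $Q_S$ into even and odd terms gives two sums of independent variables. The Marcinkiewicz–Zygmund inequality and $\sum N_j^2\le Rk$ then yield
$$\mathbb E|Q_S-\mathbb EQ_S|^6\le C(R/k)^3.\tag{12}$$

*Case $\tau=\infty$.* Here $\chi=\chi_B$, so the integrand in (11) is $O(\tau_n^{-2})$.

*Case $0<\tau<\infty$.* The integrand is bounded. With $\mathsf N_1,\mathsf N_2$ independent standard normal variables,
$$\big(D_S,\ D_T,\ \langle s,v'\rangle\big)\xrightarrow{d}\big(\mu+\tau\mathsf N_1,\ \mu+\tau\mathsf N_2,\ (\mathsf N_1-\mathsf N_2)/\sqrt2\big).$$
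The limit of (11) therefore factors as
$$\Big|\int_{\mathbb R+i/\sqrt2}\Big(\frac{-it}{\mu+\tau z}+it\zeta\Big)p(z)\,dz\Big|^2,$$
which is zero by (9).

*Case $\tau=0$.* On the event $\{D_S,D_T\ge1/2\}$, the integrand is bounded and tends to zero in probability. Elsewhere it is $O(\tau_n^{-2})$. By (12), the complementary event has probability $O(\tau_n^6+(R/k)^3)$. This is $o(\tau_n^2)$, because $\tau_n\ge1/k$ and $k\ge R^4$.

This proves (11), and hence Theorem 2. ∎

### B.3 Proof of Theorem 3

From here on, $h_S$ denotes the scalar $u^\top h_S$, and $h$ denotes this variable for one $k$-subset. For a constant $K$, put $\tilde h_S=h_S\mathbf 1\{|h_S|>K\}$.

**Lemma 3.** *Let $E_k=e^{-3kI/4}$. There are $K>|u^\top\theta|+1$ and $c_k=e^{-kI+o(k)}$ such that, for large $k$ and all $t>0$,*
$$\Big|\mathbb P(\pm\tilde h>t)-\frac{c_k}{\pi t}\Big|\le CE_k\min(t^{-1},t^{-2}).\tag{13}$$
*If a batch $S$ has $m$ indices of multiplicity one, then conditionally on all other data,*
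$$\mathbb P(|h_S|>t\mid\cdot)\le Ck^{q^2}/t.\tag{14}$$

*Proof.* Let $d=q^2+q$ and $\Sigma_l=X_1+\dots+X_l$. By Fourier decay, some $\Sigma_M$ has a compactly supported $C^1$ density $\varrho$. The batch mean has density
$$\varrho_k(x)=k^d\,\mathbb E\varrho(kx-\Sigma_{k-M}),$$
so $\varrho_k(x)+|\nabla\varrho_k(x)|\le Ck^{d+1}\mathbb P(|\Sigma_{k-M}-kx|\le C)$. Fix $\delta\in(0,I)$. Since $\Lambda^*$ has compact level sets, Cramér's upper bound gives, for large $k$,
$$\varrho_k+|\nabla\varrho_k|\le e^{-k(I-\delta)}\tag{15}$$
within a fixed distance of $\{\det A=0\}$.

*Tails.* Rotate so that $u=\mathbf e_1$. Write the batch mean as $(A,b)$, with columns $A_1,\dots,A_q$. Let $\mathbf n$ be a unit normal to $A_2,\dots,A_q$, with $\mathbf n=1$ if $q=1$. Then
$$h=Y/D,\qquad D=\langle\mathbf n,A_1\rangle,\quad Y=\langle\mathbf n,b\rangle.$$
The variable $Y$ is bounded, and $A$ is within $|D|$ of a singular matrix.

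Integrating $\varrho_k$ over the remaining orthonormal coordinates, which range over a bounded set, gives the density $\pi_k(x,y)$ of $(D,Y)$. By (15), both $\pi_k$ and $\partial_x\pi_k$ are $O(e^{-k(I-\delta)})$ for small $|x|$. The event $\{\pm h>t\}$ says that $D$ lies between $0$ and $\pm Y/t$. Taking $\delta=I/4$ and $K$ large, we obtain for $t\ge K$
$$\mathbb P(\pm h>t)=\frac{c_k}{\pi t}+O(E_k/t^2),\qquad c_k:=\pi\int|y|\,\pi_k(0,y)\,dy.$$
This gives (13) for $t\ge K$. For $t<K$, both terms on its left side are $O(E_k/t)$. Since $\delta$ is arbitrary, we also have $c_k\le e^{-kI+o(k)}$.

For (14), the conditional density of $A$ is at most $Ck^{q^2}$ and has bounded support. The same is then true of $D$, and $|h|>t$ forces $|D|<C/t$.

*Lower bound on $c_k$.* The law of $X$ gives no mass to hyperplanes. So $\Lambda^*$ is finite exactly on the interior of the convex hull of its support, and is continuous there. In particular, it is continuous at a point $x^*$ attaining $I$.

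Choose a ball of center $y_0$ and radius $4r_0$ on which $\varrho\ge c$. The density of $\Sigma_{lM}$ is at least $c_1^l$ at every $y$ with $|y-ly_0|\le2lr_0$, for some $c_1>0$. To see this, restrict the $j$th partial sum of blocks to lie within $r_0$ of $jy/l$.

Take $l=\lfloor\eta k\rfloor$ with $\eta>0$ small. For large $k$ and all $x$ with $|x-x^*|\le\eta r_0/2$,
$$\varrho_k(x)\ge c_1^l\,\mathbb P\big(|\Sigma_{k-lM}-k(x^*-\eta y_0)|<\eta kr_0\big)\ge c_1^l\,e^{-k\Lambda^*(x_\eta)-o(k)}.$$
The last step is Cramér's lower bound at $x_\eta=(x^*-\eta y_0)/(1-\eta M)$. So for each $\delta>0$ there is a fixed ball around $x^*$ on which $\varrho_k\ge e^{-k(I+\delta)}$ for large $k$.

The columns of the matrix part of $x^*$ lie in a hyperplane. Perturb $A_2,\dots,A_q$ to a basis of this hyperplane, and perturb $b$ off it. This gives a point in the interior of the ball where $D=0$, $Y\ne0$, and $\pm\mathbf n$ is continuous. Integrating near that point gives $c_k\ge c\,e^{-k(I+\delta)}$. ∎

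We now prove the theorem. Put $\Gamma=\omega+c_k$. By passing to subsequences, we may assume that $c_k/\Gamma\to\lambda\in[0,1]$. Since the limit is continuous, it suffices to prove
$$\frac{u^\top\hat\theta_w-\theta_k}\Gamma\xrightarrow{d}(1-\lambda)\sigma\mathsf N+\lambda\mathsf C.\tag{16}$$
Overlaps between batches are controlled by the identity
$$\sum_{S,T}w_Sw_T|S\cap T|=k^2\omega^2.\tag{17}$$
Our error terms will be bounded in terms of $\Delta=k^{q^2+4}(\log n)^2E_k\,\omega^2/\Gamma^2$. Since $\omega^2/\Gamma^2\le(\omega/c_k)^{1/2}$,
$$\Delta\le e^{-kI/4+o(k)}n^{-\kappa/2}\log^2n\to0.$$

**Step 1: the bounded part.** Let $\bar X_S$ be the batch mean. Taylor expansion near $\mathbb EX$, and boundedness elsewhere, give
$$h_S-\tilde h_S=u^\top\theta+\frac1k\sum_{j\in S}\psi(Z_j)+W_S,\qquad|W_S|\le C|\bar X_S-\mathbb EX|^2.\tag{18}$$
Thus $\mathbb EW_S^2=O(k^{-2})$. For symmetric kernels, $0\le\operatorname{Cov}(W_S,W_T)\le k^{-1}|S\cap T|\operatorname{Var}W_S$ (Hoeffding 1948). By (17), $\sum w_SW_S$ has variance $O(\omega^2/k)=o(\Gamma^2)$. By Lindeberg's theorem,
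$$L:=\Gamma^{-1}\sum_j\alpha_j\psi(Z_j)\xrightarrow{d}(1-\lambda)\sigma\mathsf N.$$

**Step 2: small jumps.** Put $J_S=w_S\tilde h_S/\Gamma$ and fix $x_0>0$. By (13) and a union bound, all $|\tilde h_S|$ are at most $n^{2k}$ with probability $1-o(1)$. On that event, the sum of the $J_S$ with $|J_S|\le x_0$ equals
$$G=\sum_SJ_S\mathbf 1\{|\tilde h_S|\le t_S\},\qquad t_S=\min(x_0\Gamma/w_S,\ n^{2k}).$$

By (13), the two tails of $\tilde h$ differ by $O(E_k\min(1,t^{-2}))$. Hence $\mathbb E[\tilde h;|\tilde h|\le t]=\mu_k+O(E_k/t)$ for some $\mu_k=O(E_k)$, and (17) gives $\mathbb EG=\mu_k/\Gamma+o(1)$. We define
$$\theta_k=\mathbb E(h-\tilde h)+\mu_k=u^\top\theta+O(1/k).$$

Integrating (13) gives
$$\mathbb E[\tilde h^2;|\tilde h|\le t_S]\le\frac4\pi c_kt_S+CE_k\,k\log n.$$
For distinct overlapping batches, (13) and (14) bound the covariance of the truncated $\tilde h_S$ and $\tilde h_T$ by $CE_kk^{q^2}(k\log n)^2$. Disjoint batches are independent. Summing with (17), we get
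$$\operatorname{Var}G\le2x_0+C\Delta.\tag{19}$$

**Step 3: large jumps.** Fix $t\in\mathbb R$, and define
$$\eta_S=(e^{itJ_S}-1)\mathbf 1\{|J_S|>x_0\},\qquad F(y)=\mathbb E\Big[e^{itL}\prod_S(1+y\eta_S)\Big]\quad(0\le y\le1).$$
Every factor has modulus at most one. By (13) and (14), for $S\ne T$,
$$\mathbb E|\eta_S|\le\frac{CE_kw_S}{x_0\Gamma},\qquad\mathbb E|\eta_S\eta_T|\le\frac{CE_kk^{q^2}w_Sw_T}{(x_0\Gamma)^2}.$$

Differentiate $F$. In the term containing $\eta_S$, delete the factors whose batches meet $S$, and delete the terms of $L$ indexed by $S$. What remains is independent of $\eta_S$. Factor the expectation and restore the deleted pieces. The total error is at most
$$\sum_{\substack{S\cap T\ne\emptyset\\S\ne T}}\mathbb E|\eta_S\eta_T|+\sum_{S\cap T\ne\emptyset}\mathbb E|\eta_S|\,\mathbb E|\eta_T|+\frac{C|t|}\Gamma\sum_S\mathbb E|\eta_S|\sum_{j\in S}\alpha_j.$$
For fixed $t$ and $x_0$, this is $O(\Delta)$ by (17) and the identity $\sum_Sw_S\sum_{j\in S}\alpha_j=k\omega^2$. Thus $F'(y)=F(y)\sum_S\mathbb E\eta_S+o(1)$, uniformly in $y$.

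By (13) and (17), $\sum_S\mathbb P(\pm J_S>x)\to\lambda/(\pi x)$ for every $x>0$. Solving the differential equation gives
$$F(1)\to\exp\Big(-\frac{(1-\lambda)^2\sigma^2t^2}2-\lambda\int_{|x|>x_0}\frac{1-\cos tx}{\pi x^2}\,dx\Big).$$
Here $F(1)$ is the characteristic function of $L$ plus the large jumps. As $x_0\downarrow0$, the integral tends to $|t|$, and (19) makes the centered small jumps negligible. This proves (16). ∎

### B.4 Proof of Corollary 3

*Sampling without replacement.* Condition on the batches, so that their empirical frequencies form a design. We have
$$\mathbb E\sum_j(\alpha_j-1/n)^2=\mathbb E\omega^2-\frac1n\le\frac1{Bk}=o(1/n).$$
Hence $n\omega^2\to1$ and $\max_j\alpha_j/\omega\to0$ in probability. If $m=1$, Theorem 3 applies for every $B$.

For general $m$, we may treat the ranges $k\le\log^2n$ and $k>\log^2n$ separately. In the first, the separation condition fails with probability at most $B^2m(nk)^m/\binom nk\to0$, so Theorem 3 again applies.

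*Sampling with replacement, $k\le\log^2n$.* Replace each batch that has a repeated index by a fresh uniform subset. This produces a copy of $\hat\theta_U$, and the expected fraction replaced is at most $k^2/n$.

Some batch has fewer than $m$ indices of multiplicity one with probability at most $B2^k(k/n)^{(k-m)/2}\to0$. Otherwise (14) applies to every batch. It shows that all solutions are at most $Bn$ in modulus with probability $1-o(1)$, and that their absolute means, truncated at this level, are $O(k^{q^2}\log n)$. The two estimators therefore differ by $O_P(k^{q^2+2}\log n/n)=o_P(n^{-1/2})$.

*Both schemes, $k>\log^2n$.* Here $c_k=o(n^{-1/2})$. Apply Hoeffding's inequality to the buffer, and then to the batches given the buffer. With probability $1-o(1)$, every sampled batch has $\tilde h_S=0$. The linear terms in (18) average to $n^{-1}\sum_j\psi(Z_j)+O_P((Bk)^{-1/2})$.

Under both schemes $\mathbb EW_S^2=O(k^{-2})$. Conditioning on the pattern of repeated indices writes the complete average of $W_S$ as a mixture of $U$-statistics of order at most $k$. Its variance is thus at most $(k/n)\mathbb EW_S^2$. The average over $B$ batches then has variance $O(k^{-2}(k/n+1/B))=o(1/n)$. The central limit theorem for the linear term completes the proof. ∎
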